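\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ep}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\anorm}[1]{\|#1\|_{\ast}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Res}{Res}

\title{Optimal value functions for weakly coupled, randomly detuned LQ systems:
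a priori estimates beyond the stability radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous-time LQ problems for uniformly stabilizable subsystems of fixed dimension, coupled along a graph of bounded degree. Each subsystem is detuned in a nondegenerate way by one independent random parameter with bounded density, such as its frequency. We prove that for weak coupling the mixed derivatives of the optimal value function decay exponentially between small random clusters of subsystems. Neither the admissible coupling strength nor the decay rate depends on the number of subsystems or on the stability radius of the optimal closed loop. In particular, the coupling may destabilize the optimal feedback of the uncoupled system and change the value function by an arbitrarily large factor. It follows that there are stabilizing static feedbacks whose expected excess cost per subsystem is exponentially small in their communication range. Without detuning, both conclusions fail. The proof rests on a localization theorem for spectral projections of non-normal random block matrices.
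\end{abstract}

% ======================================================================
\section{Introduction}

Dynamic programming for a large network is practical only if the optimal value function $V$ has some structure. For weakly coupled subsystems one hopes that $V$ is close to a sum of functions of few variables. Koltai and Junge~\cite{KJ} made this precise by asking whether the mixed derivatives $\partial_{i,j}V$ are small. For the linear quadratic (LQ) problem, where $V(x)=x^TPx$, they bounded the blocks $P_{ij}$ to first order in the coupling. Their bounds are a posteriori: they involve the closed loop of the uncoupled system with its optimal feedback, the \emph{naive feedback}. They also gave examples in which a weak coupling destabilizes this closed loop and changes $V$ drastically, and concluded that weak coupling of $V$ should not be expected. Yet in a nonlinear experiment they noticed that $V$, although very different from the uncoupled value function, was still fairly close to \emph{some} uncoupled function.

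Much has since been learned about spatial decay in LQ problems; see~\cite{SLQWA,ZLL,ZM}, the earlier work~\cite{BPD} on translation invariant systems, and~\cite{SSKG} for the resulting separable approximations of $V$. The bounds in~\cite{SLQWA,ZM} are exponential and independent of the size of the network, and they do not require weak coupling. However, they assume uniform stabilizability and uniform detectability, and hence a uniform stability margin of the optimal closed loop. Their rates degenerate with this margin. So they give little information in the situation singled out in~\cite{KJ}, where the stability radius is smaller than the coupling. Lightly damped oscillators with expensive control are a basic instance.

We show that the stability margin can be replaced by \emph{heterogeneity}. Consider subsystems of fixed dimension with bounded data, coupled with strength $\ep$ along a graph of bounded degree. Let each of them depend nondegenerately on one independent random parameter with bounded density. If the subsystems are uniformly stabilizable and $\ep$ is below a fixed threshold, then
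\begin{equation}\label{eq:intro}
\Ex\|P_{ij}\|\le \mathrm{const}\cdot\ep^{\,c\,d(i,j)},
\end{equation}
where $d$ is the graph distance and $c>0$ depends only on the dimension of a subsystem. No lower bound on the state cost is assumed, so the stability radius may be arbitrarily small compared to $\ep$. For well-conditioned state costs the estimate also holds in a relative sense: $V$ is, up to a small relative error, a sum of functions of small clusters of subsystems. If uniform stabilizability is dropped as well, the same estimates hold for $P(I+P)^{-1}$ whenever the network is stabilizable.

The mechanism is Anderson localization~\cite{And}. Its relevance for the robustness of networks has been pointed out in~\cite{SB}, but we are not aware of an earlier theorem of this type for Riccati equations. There are two obstacles. The Hamiltonian matrix of the LQ problem is not normal, so its spectral projections obey no a priori bound. Moreover, $P$ is determined by splitting its spectrum along the imaginary axis, where we have no lower bound on the gap. We avoid this splitting and instead sort the eigenvalues by their location in the network.

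Section~\ref{sec:setting} fixes the assumptions. The spectral projections are constructed in Section~\ref{sec:proj}, and Section~\ref{sec:main} derives from them the main result, Theorem~\ref{thm:main}. In Section~\ref{sec:feedback} we construct nearly optimal feedbacks of finite range. Section~\ref{sec:examples} shows that detuning cannot be omitted, and that the results cover couplings which destabilize the naive feedback.

% ======================================================================
\section{The optimal value function, detuned systems and clusters}\label{sec:setting}

We consider $k$ subsystems with states $x_i\in\R^n$ and the problem
\[
\dot x=Ax+Bu,\qquad \int_0^\infty x(t)^TQx(t)+u(t)^Tu(t)\,dt\to\min .
\]
A block diagonal control weight can be absorbed into $B$. If $Q$ is symmetric positive definite (spd) and $(A,B)$ is stabilizable, then $V(x)=x^TPx$ with the spd solution $P$ of
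\begin{equation}\label{eq:ric}
PBB^TP-PA-A^TP-Q=0,
\end{equation}
and $A_{cl}=A-BB^TP$ is Hurwitz~\cite{Son}. Thus $\partial_{i,j}V=2P_{ij}$. We write $\|\cdot\|$ for the spectral norm and $\fnorm{\cdot}$ for the Frobenius norm. The stability radius of a Hurwitz matrix $X$ is $r(X)=\min_{\xi\in\R}\|(\im\xi-X)^{-1}\|^{-1}$, see~\cite{HP}.

Fix constants $M,\Delta\ge2$. The subsystems are the vertices of a connected graph in which every vertex has fewer than $\Delta$ neighbors. Hence the ball $N_\nu(i)=\{j: d(i,j)\le\nu\}$ has at most $\Delta^\nu$ elements. We assume:
\begin{enumerate}
\item[(A1)] \emph{Weak coupling.} $\|A_{ij}\|\le\ep$ if $d(i,j)=1$, and $A_{ij}=0$ if $d(i,j)>1$.
\item[(A2)] \emph{Detuning.} $A_{ii}=A_i+\omega_iD_i$ with $\|A_i\|,\|D_i\|,\|D_i^{-1}\|\le M$. The $\omega_i\in[-1,1]$ are independent random variables with densities bounded by $M$. All other data are deterministic.
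\item[(A3)] \emph{Separate controls and costs.} $B=\diag(B_i)$ and $Q$ are block diagonal, $Q$ is spd, $\|B\|\le M$ and $q:=\|Q\|\le M$.
\end{enumerate}
Assumption (A2) covers oscillators with random frequencies ($D_i$ generates a rotation) and subsystems with invertible system matrix running at random speeds ($D_i$ is a multiple of $A_i$). Some statements also use:
\begin{enumerate}
\item[(S)] \emph{Uniform stabilizability.} There are $F_i$, depending measurably on $\omega_i$, such that $\|F_i\|\le M$ and $A_{ii}+B_iF_i$ is Hurwitz with stability radius at least $1/M$.
\end{enumerate}
Note that (S) concerns some feedback, not the optimal one. It implies no lower bound on $r(A_{cl})$.

We say that $\ep$ is \emph{small} if $0<\ep\le(M\Delta)^{-N}$, and we write $a\lesssim b$ or $a=\mathcal O(b)$ if $|a|\le(M\Delta)^{N'}b$. Here $N$ and $N'$ are sufficiently large numbers which depend only on the block size. We shall often use Schur's test in the form
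\begin{equation}\label{eq:schur}
\|X_{ij}\|\le\varphi(d(i,j))\ \text{ for all }i,j\quad\Longrightarrow\quad\|X\|\le\sum_{\nu\ge0}\Delta^\nu\varphi(\nu).
\end{equation}
In particular, the off-diagonal part of $A$ has norm at most $\Delta\ep$.

\begin{lemma}\label{lem:S}
Assume (A1)--(A3) and (S), let $\ep$ be small, and put $F=\diag(F_i)$, $A_F=A+BF$. There is an spd matrix $Y$ with $\|Y\|\lesssim1$ and $A_F^TY+YA_F\preceq-\frac12I$. Moreover, $\|(\im\xi-A_F)^{-1}\|\lesssim(1+|\xi|)^{-1}$ for $\xi\in\R$, and $\|P\|\lesssim1$.
\end{lemma}
\begin{proof}
The resolvent bound holds for the block diagonal part of $A_F$ by (S), and it survives a perturbation of norm $\Delta\ep\le1/(2M)$. Let $Y$ solve the Lyapunov equation of the block diagonal part with right hand side $-I$. Plancherel's theorem gives $\|Y\|\lesssim1$, and the inequality for $A_F$ follows for small $\ep$. Comparison with the feedback $F$ yields $P\preceq2\|Q+F^TF\|\,Y$.
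\end{proof}

In a large network some nearby subsystems will be almost in tune by chance. These have to be treated as a unit.

\begin{definition}[Clusters]
Let the vertices be partitioned into connected sets, called clusters. We denote by $\rho(i,j)$ the least number of edges between different clusters on a path from $i$ to $j$, and put
\[
\ell_i=\max\{d(i,j):\ \rho(i,j)\le d(i,j)/2\}.
\]
For a block matrix $X$, let $X_{CC}$ be its restriction to the cluster $C$, and let $X^\flat$ be obtained from $X$ by deleting all blocks between different clusters.
\end{definition}

Thus the cluster of $i$ lies in $N_{\ell_i}(i)$, and $\rho(i,j)>d(i,j)/2$ for all $j$ outside this ball.

% ======================================================================
\section{Weakly coupled random matrices --- spectral projections}\label{sec:proj}

In this section $H$ is any real matrix with blocks of size $m\times m$ which satisfies (A1) and (A2) in place of $A$. No symmetry is assumed. For a set $\Lambda$ of vertices, $H_\Lambda$ is the restriction of $H$ to $\Lambda$, $\sigma(\Lambda)$ is its spectrum, and $G^\Lambda(z)=(z-H_\Lambda)^{-1}$. We omit $\Lambda$ if it is the whole graph. If $\Delta\ep\le1$, then $\|H_\Lambda\|\le3M$.

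The first step is a fractional moment bound of the kind introduced by Aizenman and Molchanov~\cite{AM}. To obtain it for non-normal blocks with only one random parameter each, we estimate all minors at once.

\begin{lemma}\label{lem:moments}
Let $s=1/(2m)$. There is $\ep_1>0$ with $1/\ep_1\lesssim1$ such that for $0<\ep\le\ep_1$, all $\Lambda$, all $i,j\in\Lambda$ and every $z\in\C$, the matrix $z-H_\Lambda$ is almost surely invertible and
\[
\Ex\|G^\Lambda_{ij}(z)\|^s\lesssim(\ep/\ep_1)^{s\,d(i,j)}.
\]
\end{lemma}
\begin{proof}
Put $\Gamma=(m\Delta)^{2m}(6M)^{1/2}\cdot4M^{3/2}$ and $\ep_1=\Gamma^{-2m}$. We first prove $\Ex\|G^\Lambda_{ij}(z)\|^s\le m^2\Gamma^2$. This is trivial for $|z|>4M$, so let $|z|\le4M$.

Let $f_\Lambda=\det(z-H_\Lambda)$ and $f_\emptyset=1$. For $j\in\Lambda$ and $\Lambda'=\Lambda\setminus\{j\}$, $f_\Lambda$ is a polynomial of degree $m$ in $\omega_j$ with leading coefficient $\pm\det(D_j)f_{\Lambda'}$. By induction, $f_\Lambda\ne0$ almost surely. We have $|\det D_j|\ge M^{-m}$ and $\Ex|\omega_j-\zeta|^{-1/2}\le4M$ for all $\zeta\in\C$. Factoring the polynomial and using H\"older's inequality, we obtain for the expectation over $\omega_j$ alone
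\begin{equation}\label{eq:onesite}
\Ex_{\omega_j}|f_{\Lambda'}/f_\Lambda|^s\le4M^{3/2}.
\end{equation}

Let $f_\Lambda(\mathcal I,\mathcal J)$ be the minor of $z-H_\Lambda$ obtained by deleting a set $\mathcal I$ of scalar rows and a set $\mathcal J$ of scalar columns, $|\mathcal I|=|\mathcal J|$. We claim that
\begin{equation}\label{eq:minors}
\Ex|f_\Lambda(\mathcal I,\mathcal J)/f_\Lambda|^s\le\Gamma^{|\mathcal I|+|\mathcal J|},
\end{equation}
and use induction on $|\Lambda|$. There is nothing to prove if $\mathcal I=\mathcal J=\emptyset$. Otherwise choose a vertex $j$ to which a deleted row belongs. Group the terms in the Leibniz formula for the minor according to the entries they use in the remaining rows and columns of $j$. At most $(m\Delta)^{2m}$ groups contribute. The sum of a group is, up to sign, the product of these entries times a minor $f_{\Lambda'}(\mathcal I',\mathcal J')$. If $h$ of the entries lie outside the diagonal block of $j$, then their product has modulus at most $(6M)^m\ep^h$, and
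\[
|\mathcal I'|+|\mathcal J'|\le|\mathcal I|+|\mathcal J|-1+h.
\]
The quotient $f_{\Lambda'}(\mathcal I',\mathcal J')/f_{\Lambda'}$ does not depend on $\omega_j$. By subadditivity of $|\cdot|^s$, \eqref{eq:onesite} and the induction hypothesis, each group therefore contributes at most
\[
(6M)^{1/2}\cdot4M^{3/2}\,(\ep^s\Gamma)^h\,\Gamma^{|\mathcal I|+|\mathcal J|-1}.
\]
As $\ep^s\Gamma\le1$, this proves~\eqref{eq:minors}. Cramer's rule gives the bound $m^2\Gamma^2$.

Finally let $t=\ep_1/\ep$. The matrix with blocks $t^{-d(i,l)}H_{ll'}\,t^{d(i,l')}$ satisfies (A2), and (A1) with $\ep_1$. The $(i,j)$ block of its resolvent on $\Lambda$ is $t^{d(i,j)}G^\Lambda_{ij}(z)$. Apply the bound just proved to this matrix.
\end{proof}

The conjugation in the last step is that of Combes and Thomas~\cite{CT}, known in non-Hermitian physics as the imaginary gauge transformation~\cite{HN}.

\begin{theorem}\label{thm:proj}
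There is $c>0$, depending only on $m$, such that the following holds for small $\ep$ and $\eta=\ep^c$. There is a random partition into clusters with
\begin{equation}\label{eq:tail}
\Prob(\ell_i\ge L)\le\eta^{4L}\qquad\text{for all $i$ and all integers }L\ge1,
\end{equation}
and for every $\omega$ there are spectral projections $E_C$ of $H$, one for each cluster $C$, which are real polynomials in $H$ and satisfy $\sum_CE_C=I$ and
\begin{equation}\label{eq:proj}
\|(E_C)_{il}\|\le\eta^{4(d(i,C)+d(i,l))}\qquad\text{for all $i\notin C$ and all $l$.}
\end{equation}
\end{theorem}

We first define the clusters. Put
\[
\beta=6m=3/s,\qquad a=8\beta^2,\qquad\delta=\ep^{1/(2a)},\qquad\delta_\nu=\delta^{\nu+1},\qquad\eta^4=\delta^{s/144}.
\]
For small $\ep$ we have $\ep\le\ep/\ep_1\le\delta^a$. We call a pair $(i,\nu)$, with $\nu\ge0$ an integer, \emph{regular} if $\Lambda=N_\nu(i)$ has the following two properties.
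\begin{enumerate}
\item[(R1)] $\|G^\Lambda_{jl}(z)\|\le\delta_\nu^{-\beta}\delta^{a\,d(j,l)}$ for all $j,l\in\Lambda$ and all $|z|\le4M$ with $\dist(z,\sigma(\Lambda))\ge\delta_\nu$.
\item[(R2)] $\dist\big(\sigma(\Lambda),\sigma(N_\nu(j))\big)\ge3\delta_\nu$ whenever $2\nu<d(i,j)\le2\nu+2$.
\end{enumerate}
Regularity depends only on the parameters in $N_{3\nu+2}(i)$. If it fails, we call this larger ball, and all edges within it, \emph{resonant}. The clusters are the connected components of the graph formed by all vertices and the resonant edges. Consequently,
\begin{equation}\label{eq:regular}
(i,\nu)\text{ is regular whenever $N_{3\nu+2}(i)$ meets two different clusters.}
\end{equation}

\begin{lemma}\label{lem:tail}
For small $\ep$ these clusters satisfy~\eqref{eq:tail}.
\end{lemma}

The proof is in the appendix. The rest of the argument is deterministic. We say that the $i$-th block row of $G^\Lambda(z)$ has a \emph{peak of height $h$ at $j$} if $h=\|G^\Lambda_{ij}(z)\|=\max_l\|G^\Lambda_{il}(z)\|$. The next lemma shows that high peaks in different clusters occur at separated values of $z$.

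\begin{lemma}\label{lem:peaks}
Let $\ep$ be small, let $j,j'$ lie in different clusters, and put $\mu=\lceil d(j,j')/2\rceil-1$. Let $\Lambda\supset N_\mu(j)$, $\Lambda'\supset N_\mu(j')$ and $|z|,|z'|\le4M$. Suppose that a row of $G^\Lambda(z)$ has a peak at $j$ and a row of $G^{\Lambda'}(z')$ has a peak at $j'$, both higher than $2\delta_\mu^{-\beta}$. Then $|z-z'|>\delta_\mu$.
\end{lemma}
\begin{proof}
We have $2\mu<d(j,j')\le2\mu+2$, so $(j,\mu)$ and $(j',\mu)$ are regular by~\eqref{eq:regular}. Write $N=N_\mu(j)$, and suppose that $\dist(z,\sigma(N))\ge\delta_\mu$. With $G^N$ extended by zero, the resolvent identity reads
\[
G^\Lambda_{ij}=G^N_{ij}+\sum_{l\in\Lambda\setminus N,\ l'\in N}G^\Lambda_{il}\,H_{ll'}\,G^N_{l'j}.
\]
The sum has at most $\Delta^{\mu+1}$ nonzero terms, and $d(l',j)=\mu$ in each of them. By (R1), the height $h$ of the peak satisfies
\[
h\le\delta_\mu^{-\beta}+h\,(\Delta\delta^{a-\beta})^{\mu+1}\le\delta_\mu^{-\beta}+h/2,
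\]
a contradiction. Hence $\dist(z,\sigma(N_\mu(j)))<\delta_\mu$, and likewise for $z'$ and $j'$. The claim follows from (R2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
\emph{Step 1: The projections.} Let $\lambda$ be an eigenvalue of $H$. Consider all peaks higher than $2\delta^{-k\beta}$ in the rows of the matrices $G(z)$ with $|z-\lambda|<\delta^k/2$. Such peaks exist, because $\lambda$ is a pole of $G$. By Lemma~\ref{lem:peaks}, in which $\delta_\mu\ge\delta^k$, they all lie in one cluster $C(\lambda)$. Let $E_C$ be the sum of the Riesz projections of the eigenvalues with $C(\lambda)=C$. Then $\sum_CE_C=I$. Since $H$ is real, $C(\bar\lambda)=C(\lambda)$, so $E_C$ is a real polynomial in $H$.

\emph{Step 2: Local approximations.} Fix $C$ and $i\notin C$, and put $\nu_0=d(i,C)-1$. By~\eqref{eq:regular}, $(i,\nu)$ is regular for all $\nu\ge\nu_0$, and we consider only such $\nu$. Let $\sigma_\nu=\sigma(N_\nu(i))$, and let $\Omega_\nu$ be the open $\delta_\nu$-neighborhood of $\sigma_\nu$. Let $g_\nu(z)$ be the $i$-th block row of $G^{N_\nu(i)}(z)$, extended by zero. For block rows, $|\cdot|$ denotes the largest norm of a block.

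Call $z\in\partial\Omega_\nu$ a \emph{large point of level $\nu$} if $|g_\nu(z)|>\delta_\nu^{-1/2}$. In this case choose a peak $j$ of $g_\nu(z)$, and \emph{label} $z$ by the cluster of $j$. By (R1),
\begin{equation}\label{eq:near}
d(i,j)\le\beta(\nu+1)/a=(\nu+1)/(8\beta).
\end{equation}
Let $e_\nu$ be the sum of the residues of $g_\nu$ in those components of $\Omega_\nu$ whose boundary contains a large point of level $\nu$ with label $C$.

Since $N_{\nu_0}(i)$ does not meet $C$, we have $e_{\nu_0}=0$. For large $\nu$, $g_\nu$ is the $i$-th row of $G$, and $\Omega_\nu$ consists of disjoint discs around the eigenvalues of $H$. If $\lambda$ is a pole of this row, then on the circle around $\lambda$ the row is at least a fixed positive multiple of $\delta_\nu^{-1}$. So eventually the whole circle is large with label $C(\lambda)$. The other eigenvalues have residue zero. Hence $e_\nu$ is the $i$-th row of $E_C$ for all large $\nu$.

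\emph{Step 3: Large points of levels $\nu$ or $\nu+1$ with different labels are more than $\delta_\nu^{1/2}$ apart.} By~\eqref{eq:near}, their peaks $j,j'$ are within distance $(\nu+1)/(4\beta)$ of $i$. The number $\mu$ of Lemma~\ref{lem:peaks} thus satisfies
\[
\mu+1\le\max\{d(i,j),d(i,j')\}\le(\nu+1)/(4\beta).
\]
It follows that $N_\mu(j),N_\mu(j')\subset N_\nu(i)$ and $2\delta_\mu^{-\beta}\le2\delta_\nu^{-1/4}\le\delta_\nu^{-1/2}$. The lemma applies and gives a distance greater than $\delta_\mu\ge\delta_\nu^{1/2}$.

\emph{Step 4: Comparison of consecutive levels.} Let $\Omega$ be the open $\delta_\nu$-neighborhood of $\sigma_\nu\cup\sigma_{\nu+1}$. It contains $\Omega_\nu$ and $\Omega_{\nu+1}$. It is a union of at most $2m\Delta^{\nu+1}$ discs, so its components have diameter at most $4m\Delta^{\nu+1}\delta_\nu<\delta_\nu^{1/2}$. Let $W$ be the union of those components whose closure contains a large point of level $\nu$ or $\nu+1$ with label $C$. Write $\Res_W$ for the sum of the residues in $W$.

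Every component of $\Omega_\nu$ which is counted in $e_\nu$ lies in $W$. By Step~3, the other components of $\Omega_\nu$ in $W$ have no large point of level $\nu$ on their boundary. These boundaries consist of circular arcs of total length at most $2\pi m\Delta^\nu\delta_\nu$. The residue theorem, and the same argument at level $\nu+1$, give
\[
|\Res_Wg_\nu-e_\nu|\le m\Delta^\nu\delta_\nu^{1/2},\qquad
|\Res_Wg_{\nu+1}-e_{\nu+1}|\le m\Delta^{\nu+1}\delta_{\nu+1}^{1/2}.
\]
On $\partial W$, (R1) applies at both levels. From
\[
g_{\nu+1}-g_\nu=\sum_{d(i,l)=\nu,\ d(i,l')=\nu+1}G^{N_\nu(i)}_{il}\,H_{ll'}\,G^{N_{\nu+1}(i)}_{l'\,\cdot}
\]
and $\delta_{\nu+1}\ge\delta_\nu^2$ we get $|g_{\nu+1}-g_\nu|\le\Delta^{\nu+1}\delta_\nu^{a-3\beta}\le1$ there. The length of $\partial W$ is at most $4\pi m\Delta^{\nu+1}\delta_\nu$. Altogether,
\[
|e_{\nu+1}-e_\nu|\le4m\Delta^{\nu+1}\delta_\nu^{1/2}\le\tfrac12\delta_\nu^{1/3}.
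\]
Now let $h=\max\{d(i,C),d(i,l)\}$. The $l$-th block of $e_{h-1}$ vanishes, because $h-1=\nu_0$ or $l\notin N_{h-1}(i)$. Summing over $\nu\ge h-1$ yields $\|(E_C)_{il}\|\le\delta^{h/3}$. Since $\delta^{1/6}\le\eta^4$, this implies~\eqref{eq:proj}.
\end{proof}

\begin{remark}\quad
\begin{enumerate}[a)]
\item For the self-adjoint Anderson model on $\mathbb Z^d$, Imbrie~\cite{Imb} constructs a diagonalizing rotation which is close to the identity away from resonant clusters with exponential tails. This is the closest result known to us, and the idea of contracting clusters to points, as in $\rho$, appears there. His iteration diagonalizes resonant blocks by orthogonal matrices, which is not possible for non-normal blocks. Theorem~\ref{thm:proj} makes no claim about individual eigenvectors and allows Jordan blocks.
\item Fractional moment bounds for self-adjoint matrix-valued potentials are proved in~\cite{ESS}. Conditions like (R2) are standard in multiscale analysis~\cite{DK}.
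\end{enumerate}
\end{remark}

% ======================================================================
\section{Cluster-adapted estimates}\label{sec:main}

A \emph{weight} is a vector $\theta$ of nonzero reals $\theta_i$ which is constant on clusters and satisfies $\eta|\theta_i|\le|\theta_j|$ for all neighbors $i,j$. We identify it with $\diag(\theta_iI)$. Every weight is close to a matrix which commutes with $H$.

\begin{lemma}\label{lem:weights}
In the situation of Theorem~\ref{thm:proj}, let $\theta$ and $w$ be weights, $\Theta=\sum_C\theta_CE_C$ and $Z=\theta^{-1}\Theta-I$. Then $\|w^{-1}Zw\|\le\eta^2$.
\end{lemma}
\begin{proof}
Since $\sum_CE_C=I$, every vector $\theta$ which is constant on clusters satisfies
\begin{equation}\label{eq:Theta}
(\Theta-\theta)_{il}=\sum_{C\not\ni i}(\theta_C-\theta_i)(E_C)_{il}.
\end{equation}
At most $\Delta^\nu$ clusters have distance $\nu$ from $i$, and for these $|\theta_C/\theta_i|\le\eta^{-\nu}$. Thus~\eqref{eq:proj} gives $\|Z_{il}\|\le4\Delta\eta^3\eta^{4d(i,l)}$. By~\eqref{eq:schur}, $\|w^{-1}Zw\|\le8\Delta\eta^3\le\eta^2$.
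\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is $c>0$, depending only on $n$, with the following property. Assume (A1)--(A3), let $\ep$ be small, and put $\eta=\ep^c$. Then there is a random partition into clusters which satisfies~\eqref{eq:tail} and for which the following holds.
\begin{enumerate}[a)]
\item For every $\omega$ such that $(A,B)$ is stabilizable, $X=P(I+P)^{-1}$ satisfies
\begin{align}
\|X_{ij}\|&\le\eta^{\rho(i,j)}\Big(q+\max_C\eta^{\rho(j,C)}\|X_{CC}\|\Big)\quad\text{for $i,j$ in different clusters},\label{eq:main1}\\
\fnorm{X-X^\flat}&\le\eta\big(q\sqrt{nk}+\fnorm{X^\flat}\big).\label{eq:main2}
\end{align}
\item Under (S), both estimates hold for $X=P$ and every $\omega$. In particular, $\Ex\|P_{ij}\|\lesssim\eta^{d(i,j)/2}$.
\item If $Q\succeq(q/M)I$, the terms containing $q$ can be omitted in a) and b).
\end{enumerate}
\end{theorem}
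\begin{proof}
Consider the Hamiltonian matrix and a rescaled copy of it,
\begin{equation}\label{eq:ham}
\mathcal H=\begin{pmatrix}A&-BB^T\\-Q&-A^T\end{pmatrix},\qquad
\Sigma^{-1}\mathcal H\Sigma=\begin{pmatrix}A&-qBB^T\\-Q/q&-A^T\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}I&0\\0&qI\end{pmatrix}.
\end{equation}
We denote the four parts of such matrices by superscripts. After ordering the coordinates by subsystem, $H=\mathcal H\oplus\Sigma^{-1}\mathcal H\Sigma$ satisfies (A1) and (A2) with $m=4n$ and with $M^4$ in place of $M$. We take $c$ and the clusters from Theorem~\ref{thm:proj}.

Any polynomial $p$ satisfies $p(H)=p(\mathcal H)\oplus\Sigma^{-1}p(\mathcal H)\Sigma$. From now on $E_C$, $\Theta$ and $Z$ denote the first summands. Applying Lemma~\ref{lem:weights} to both summands, we get for all weights $\theta,w$
\begin{equation}\label{eq:Z}
\|w^{-1}Zw\|\le4\eta^2,\qquad\|w^{-1}Z^{21}w\|\le q\eta^2 .
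\end{equation}

By~\eqref{eq:ric}, $\mathcal H\binom IP=\binom IPA_{cl}$. Hence $\Theta$, being a polynomial in $\mathcal H$, maps the graph of $P$ into itself. In case b) put $X=P$. In case a) conjugate $\Theta$ and $Z$ by $\Psi=\left(\begin{smallmatrix}I&I\\0&I\end{smallmatrix}\right)$, which maps the graph of $P$ onto that of $X=P(I+P)^{-1}$. The matrix $\Psi$ commutes with weights, and the conjugation leaves $Z^{21}$ unchanged and increases norms by a factor of at most $4$. So~\eqref{eq:Z} remains true. In both cases $\|X\|\lesssim1$, and $\Theta$ maps the graph of $X$ into itself.

Therefore $I+Z=\theta^{-1}\Theta$ maps the graph of $X$ into the graph of $X_\theta=\theta^{-1}X\theta$. Written out, this says
\begin{equation}\label{eq:moebius}
X_\theta-X=Z^{21}+Z^{22}X-X_\theta\,(Z^{11}+Z^{12}X).
\end{equation}
For small $\ep$ we have $\|Z^{11}+Z^{12}X\|\le\frac13$, and so $\|X_\theta\|\lesssim1$. Let $\anorm{\cdot}$ be the spectral or the Frobenius norm. Multiply~\eqref{eq:moebius} from the right by a weight $w$, and write $Z^{21}w=w(w^{-1}Z^{21}w)$ and $Z^{11}w=w(w^{-1}Z^{11}w)$. By~\eqref{eq:Z},
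\[
\anorm{(X_\theta-X)w}\lesssim\eta^2\big(q\anorm{w}+\anorm{Xw}+\anorm{X_\theta w}\big).
\]
By the triangle inequality, the last term can be dropped for small $\ep$.

Every choice of signs $\theta_C=\pm1$ is a weight, and the average of $X_\theta$ over all these choices is $X^\flat$. Hence $\anorm{(X^\flat-X)w}\lesssim\eta^2(q\anorm{w}+\anorm{Xw})$. This implies $\anorm{Xw}\le2\anorm{X^\flat w}+q\anorm{w}$, and we arrive at
\begin{equation}\label{eq:weighted}
\anorm{(X_\theta-X^\flat)w}\lesssim\eta^2\big(q\anorm{w}+\anorm{X^\flat w}\big)
\end{equation}
for all weights $\theta,w$. One factor $\eta$ absorbs the implied constant. The choice $\theta=w=I$ with the Frobenius norm gives~\eqref{eq:main2}. For $\theta_l=w_l=\eta^{\rho(l,j)}$, the $(i,j)$ block on the left is $\eta^{-\rho(i,j)}X_{ij}$, and the spectral norm gives~\eqref{eq:main1}.

For the expectation in b), note that either $\ell_i\ge d(i,j)$ or $\rho(i,j)>d(i,j)/2$, and use~\eqref{eq:tail} and $\|P\|\lesssim1$.

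For c), let $v$ be a unit eigenvector of $P$ with eigenvalue $\lambda$. By~\eqref{eq:ric},
\[
q/M\le v^TQv=\lambda^2\|B^Tv\|^2-2\lambda\,v^TAv\lesssim\lambda(1+\lambda).
\]
Together with $q\le M$ this gives $q\lesssim\min\{\lambda,1\}$. So in both cases $q\lesssim\lambda_{\min}(X)\le\lambda_{\min}(X^\flat)$, and $q\anorm{w}\lesssim\anorm{X^\flat w}$ in~\eqref{eq:weighted}.
\end{proof}

\begin{corollary}\label{cor:main}
Assume (A1)--(A3) and (S), and let $\ep$ be small.
\begin{enumerate}[a)]
\item Let $Q\succeq(q/M)I$, and let $\gamma$ be the standard Gaussian measure on the state space. Then, for every $\omega$,
\[
\Big\|V-\sum_Cx_C^TP_{CC}\,x_C\Big\|_{L^2(\gamma)}\le\eta\,\Big\|V-\int V\,d\gamma\Big\|_{L^2(\gamma)}.
\]
\item For every $\omega$ and all $i,j,t$ we have $\|(e^{tA_{cl}})_{ij}\|\le2\eta^{\rho(i,j)}\|e^{tA_{cl}}\|$.
\end{enumerate}
\end{corollary}
\begin{proof}
The two norms in a) are $\sqrt2\fnorm{P-P^\flat}$ and $\sqrt2\fnorm{P}$. For b) let $U=I+Z^{11}+Z^{12}P$, so that $\|U-I\|\le\frac13$. If $\Theta=p(\mathcal H)$, then $\theta U=p(A_{cl})$. This matrix commutes with $A_{cl}$, whence $\theta^{-1}e^{tA_{cl}}\theta=Ue^{tA_{cl}}U^{-1}$. Take $\theta_l=\eta^{\rho(l,j)}$.
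\end{proof}

\begin{remark}\quad
\begin{enumerate}[a)]
\item Theorem~\ref{thm:main} compares $P$ with its own cluster-diagonal part, whereas~\cite{KJ} compares it with the solution of the uncoupled problem. By Example~\ref{ex:destab} below, the latter comparison admits no uniform relative bound. By~\eqref{eq:tail}, a given subsystem is a cluster by itself with probability at least $1-\eta^4$.
\item The results also hold for mechanical subsystems with random stiffness. Let $x_i=(y_i,v_i)$, where the equation $\dot y_i=v_i$ contains neither control nor coupling. Let $D_i=\left(\begin{smallmatrix}0&0\\S_i&0\end{smallmatrix}\right)$ with $\|S_i\|,\|S_i^{-1}\|\le M$. Then $D_i$ is singular, but its invertibility was used only to derive~\eqref{eq:onesite}. Now $\det(z-\mathcal H_\Lambda)$ has degree $n$ in $\omega_j$. After the rows and columns containing $\omega_j$ are removed, the row of $y_j$ and the column of its costate each contain a single nonzero block $\pm I$. So the leading coefficient is $\pm(\det S_j)^2\det(z-\mathcal H_{\Lambda\setminus\{j\}})$, and~\eqref{eq:onesite} follows as before, both for $\mathcal H$ and for $H$.
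\end{enumerate}
\end{remark}

% ======================================================================
\section{Feedback estimates in dependence on the communication range}\label{sec:feedback}

A feedback $u=Kx$ has \emph{range} $L$ if $K_{ij}=0$ for $d(i,j)>L$. If it is stabilizing, we denote its cost by $x^TP_Kx$. Then $\tr(P_K-P)$ is its mean excess cost for a standard Gaussian initial state.

In~\cite{SLQWA} a nearly optimal feedback of finite range is obtained by truncating the optimal one. Here two modifications are needed before truncating. We create a tiny stability margin, and we switch to the feedback $F$ near large clusters. The following lemma bounds the price of the first.

\begin{lemma}\label{lem:holder}
Assume (A1)--(A3) and (S), and let $\ep$ be small. For $0<\kappa\le1$ let $P^\kappa$ be the spd solution of~\eqref{eq:ric} with $Q+\kappa I$ in place of $Q$. Then $\Ex\tr(P^\kappa-P)\lesssim k\,\kappa^{1/(4n)}$.
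\end{lemma}
\begin{proof}
Put $K=-B^TP^\kappa$, $A_\kappa=A+BK$ and $\Phi(\xi)=(\im\xi-A_\kappa)^{-1}B$. The derivative $\dot P$ of $P^\kappa$ with respect to $\kappa$ solves $A_\kappa^T\dot P+\dot PA_\kappa=-I$. We have
\[
(\im\xi-A_\kappa)^{-1}=\big(I+\Phi(\xi)(K-F)\big)(\im\xi-A_F)^{-1},
\]
so Plancherel's theorem and Lemma~\ref{lem:S} give
\begin{equation}\label{eq:derivative}
\tr\dot P=\frac1{2\pi}\int_\R\fnorm{(\im\xi-A_\kappa)^{-1}}^2\,d\xi\lesssim\int_\R\frac{k+\fnorm{\Phi(\xi)}^2}{1+\xi^2}\,d\xi .
\end{equation}

We estimate $\Phi$ in two ways. First, evaluate the identity $A_\kappa^TP^\kappa+P^\kappa A_\kappa+K^TK+Q+\kappa I=0$ at the vector $x=\Phi(\xi)v$. This yields
\[
\kappa\|x\|^2+\|Kx\|^2\le-2\,\mathrm{Re}\,(v^*Kx)\le\|Kx\|^2+\|v\|^2,
\]
so $\|\Phi\Phi^*\|\le1/\kappa$. Second, let $\mathcal H$ be the matrix~\eqref{eq:ham} for $Q+\kappa I$. Then
\[
\mathcal H=\begin{pmatrix}I&0\\P^\kappa&I\end{pmatrix}\begin{pmatrix}A_\kappa&-BB^T\\0&-A_\kappa^T\end{pmatrix}\begin{pmatrix}I&0\\-P^\kappa&I\end{pmatrix},
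\]
which shows that $\Phi\Phi^*$ is the upper right part of $(\im\xi-\mathcal H)^{-1}$. Lemma~\ref{lem:moments} with $m=2n$, $s=1/(4n)$ gives $\Ex\|(\Phi\Phi^*)_{ii}\|^s\lesssim1$. Combining both bounds, $\Ex\fnorm{\Phi(\xi)}^2\lesssim k\kappa^{s-1}$. Insert this in~\eqref{eq:derivative} and integrate over $\kappa$.
\end{proof}

\begin{theorem}\label{thm:feedback}
Assume (A1)--(A3) and (S), let $\ep$ be small, and let $\eta$ be as in Theorem~\ref{thm:main}. For every integer $L\ge1$ there is a feedback $K_L=K_L(\omega)$ of range $2L$ with $\|K_L\|\lesssim1$, which is stabilizing for every $\omega$ and satisfies
\[
\frac1k\,\Ex\tr(P_{K_L}-P)\le\eta^{L/(64n)}.
\]
\end{theorem}
\begin{proof}
Put $\kappa=\eta^{L/8}$, and let $K$ and $A_\kappa$ be as in the last proof. We use the clusters and projections from the proof of Theorem~\ref{thm:main} for the state cost $Q+\kappa I$.

\emph{Step 1: The good region.} Let $\G$ be the union of those clusters $C$ for which $\ell_l<L$ whenever $d(l,C)\le2L$. If $j\notin\G$, then $\ell_l\ge L$ for some $l\in N_{3L}(j)$. Indeed, either $\ell_j\ge L$, or the cluster of $j$ lies in $N_L(j)$. By~\eqref{eq:tail},
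\begin{equation}\label{eq:badset}
\Ex(k-|\G|)\le k\Delta^{3L}\eta^{4L}\le k\eta^L.
\end{equation}
Let $E=\sum_{C\subset\G}E_C$, and let $\one_\G$ be the coordinate projection onto $\G$. From~\eqref{eq:Theta} and~\eqref{eq:proj} we get
\begin{equation}\label{eq:EG}
\|(E-\one_\G)_{il}\|\le\eta^{2\max\{1,\,d(i,\G)\}+2d(i,l)},\qquad\|E-\one_\G\|\le2\eta^2.
\end{equation}
Put $\Pi=E^{11}+E^{12}P^\kappa$, so that $E\binom I{P^\kappa}=\binom I{P^\kappa}\Pi$. Then $\Pi$ is a projection which commutes with $A_\kappa$, and $\|\Pi-\one_\G\|\lesssim\eta^2$. As this is less than one, $I-\Pi$ has rank $n(k-|\G|)$.

\emph{Step 2: Switching to $F$ outside the good region.} Define
\begin{equation}\label{eq:Kprime}
K'=K\Pi+F(I-\Pi)=F-\begin{pmatrix}F&B^T\end{pmatrix}E\binom I{P^\kappa}.
\end{equation}
Let $u=K'x$ and $y=(I-\Pi)x$. Then $u-Kx=(F-K)y$, and the Riccati equation gives
\[
\tfrac{d}{dt}\,x^TP^\kappa x=-x^T(Q+\kappa I)x-\|u\|^2+\|(F-K)y\|^2.
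\]
Since $\Pi$ commutes with $A_\kappa$,
\[
\dot y=(I-\Pi)A_Fy=A_Fy-\Pi A_F(I-\Pi)y.
\]
Here $\|\Pi A_F(I-\Pi)\|\le\Delta\ep+\mathcal O(\eta^2)$. With $Y$ from Lemma~\ref{lem:S} it follows that $\frac d{dt}y^TYy\le-\frac14\|y\|^2$. Hence the spd matrix
\[
W=P^\kappa+4\|F-K\|^2\,(I-\Pi)^TY(I-\Pi)
\]
satisfies $\|W\|\lesssim1$ and
\begin{equation}\label{eq:lyap}
(A+BK')^TW+W(A+BK')+Q+K'^TK'\preceq-\kappa I.
\end{equation}

\emph{Step 3: Truncation.} Let $\hat E$ retain the blocks $E_{il}$ with $d(i,l)\le L$ and $d(i,\G)\le L$. Let $\hat P$ retain the blocks $P^\kappa_{lj}$ with $d(l,j)\le L$. Define $K_L$ by the right hand side of~\eqref{eq:Kprime}, with $\hat E,\hat P$ in place of $E,P^\kappa$. It has range $2L$.

By~\eqref{eq:EG} and~\eqref{eq:schur}, $\|E-\hat E\|\le2\eta^L$. A nonzero block column $l$ of $\hat E$ has $d(l,\G)\le2L$, and so $\ell_l<L$. For such $l$ and $d(l,j)>L$, Theorem~\ref{thm:main} gives $\|P^\kappa_{lj}\|\lesssim\eta^{d(l,j)/2}$. By~\eqref{eq:schur}, these rows of $P^\kappa-\hat P$ form a matrix of norm $\mathcal O(\eta^{L/4})$. Thus $\|K_L-K'\|\lesssim\eta^{L/4}=\kappa^2$.

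For small $\ep$, the left hand side of~\eqref{eq:lyap} therefore stays negative definite when $K'$ is replaced by $K_L$. So $K_L$ is stabilizing and $P_{K_L}\preceq W$. Finally, $\tr(W-P^\kappa)\lesssim k-|\G|$ by the rank of $I-\Pi$. Lemma~\ref{lem:holder} and~\eqref{eq:badset} give $\Ex\tr(P_{K_L}-P)\lesssim k\eta^{L/(32n)}$, and half of the exponent absorbs the constant.
\end{proof}

% ======================================================================
\section{The optimal value function of identical and of destabilized systems}\label{sec:examples}

In both examples the subsystems are undamped oscillators,
\[
A_{ii}=(2+\omega_i)J,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad B=I,\qquad Q=qI.
\]
Assumption (S) holds with $F=-I$. Without coupling, the solution of~\eqref{eq:ric} is $P_0=\sqrt q\,I$. The naive feedback is $u=-\sqrt q\,x$, and its stability radius is $\sqrt q$.

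\begin{example}\label{ex:identical}
Without detuning there is no uniform exponential decay, however weak the coupling. Let all $\omega_i=0$, let the graph be a cycle with adjacency matrix $T$, and let $A_{ij}=\ep I$ for neighbors. Then
\[
P=\big(\ep T+(\ep^2T^2+qI)^{1/2}\big)\otimes I_{2\times2}.
\]
As $q\to0$ and $k\to\infty$, the blocks at distance $\nu$ tend to $p_\nu I$, where $p_\nu$ are the Fourier coefficients of $4\ep\max\{\cos\varphi,0\}$:
\[
p_0=\frac{4\ep}\pi,\qquad p_1=\ep,\qquad|p_\nu|=\frac{4\ep}{\pi(\nu^2-1)}\quad\text{for even }\nu\ge2.
\]
So $p_1/p_0=\pi/4$ for every $\ep$, and the decay is only quadratic.

The conclusion of Theorem~\ref{thm:feedback} fails as well. For a stabilizing $K$,
\[
\tr(P_K-P)=\int_0^\infty\fnorm{(K+P)e^{t(A+K)}}^2\,dt\ge\frac{\fnorm{K+P}^2}{2\|A+K\|}.
\]
For feedbacks of range $L$ whose norm is below a fixed bound, the excess cost per subsystem is thus, in the above limit, at least a positive multiple of $\sum_{\nu>L}p_\nu^2$. This is of order $\ep^2L^{-3}$.
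\end{example}

\begin{example}\label{ex:destab}
With detuning, the value function may change drastically and still be weakly coupled. Let the $\omega_i$ be uniform on $[-1,1]$, let the graph be a path with $k\ge2$ vertices, and let $A_{i,i+1}=\ep I$, $A_{i+1,i}=\ep J$. Identifying $J$ with the imaginary unit, we regard $A$ as a complex $k\times k$ matrix. For $\ep\le\frac12$ its eigenvalues satisfy $|\lambda|\le4$, and the traces of $A$ and $A^2$ give
\[
\sum\mathrm{Re}\,\lambda=0,\qquad\sum\mathrm{Re}\,\lambda\;\mathrm{Im}\,\lambda=(k-1)\ep^2.
\]
Hence the positive real parts sum to at least $(k-1)\ep^2/8\ge k\ep^2/16$. If $\sqrt q<\ep^2/16$, the naive feedback therefore fails to stabilize the system, for every $\omega$.

We return to real matrices. As $q\downarrow0$, the number $\tr P=\tr A-\tr A_{cl}$ decreases. The eigenvalues of $A_{cl}$, which are the stable eigenvalues of $\mathcal H$, tend to those of $A$ reflected into the closed left half plane. Thus $\tr P\ge k\ep^2/4$ for all $q$, and
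\[
\frac{\tr P}{\tr P_0}\ge\frac{\ep^2}{8\sqrt q}\longrightarrow\infty\qquad(q\to0).
\]
Nevertheless, for small $\ep$, Theorem~\ref{thm:main} (including part c), Corollary~\ref{cor:main} and Theorem~\ref{thm:feedback} apply uniformly in $q\in(0,1]$ and $k$.
\end{example}

% ======================================================================
\section{Conclusions}

Whether the optimal value function stays close to the uncoupled one, and whether it stays weakly coupled, are different questions. For LQ networks satisfying (A1)--(A3) and (S), the second has a positive answer up to small clusters, no matter how small the stability radius of the optimal closed loop is. The coupling only has to be below a threshold which is polynomial in $1/M$ and $1/\Delta$. This is a rigorous LQ counterpart of the numerical observation in~\cite{KJ}.

Our exponents are very small, and we have not tried to make the threshold numerically useful. The feedback of Theorem~\ref{thm:feedback} uses only nearby states, but its construction uses the whole model. Discrete-time systems and nonlinear systems are not covered here. For the latter, frequencies depend on amplitudes, so detuned subsystems may come into resonance along a trajectory, and new ideas seem to be needed.

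% ======================================================================
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
We first bound the probability that $(i,\nu)$ is not regular. Let $\Lambda=N_\nu(i)$ and
\[
S=\int_{|\zeta|\le5M}\ \sum_{j,l\in\Lambda}\big(\delta^{-a\,d(j,l)}\|G^\Lambda_{jl}(\zeta)\|\big)^s\,d^2\zeta .
\]
By Lemma~\ref{lem:moments}, $\Ex S\lesssim\Delta^{2\nu}$. Each summand is subharmonic outside $\sigma(\Lambda)$. If (R1) fails at $z$, the mean value inequality on the disc of radius $\delta_\nu$ around $z$ gives $S\ge\pi\delta_\nu^{2-\beta s}\ge\delta_\nu^{-1}$. So (R1) fails with probability $\mathcal O(\Delta^{2\nu}\delta_\nu)$.

In (R2) there are at most $\Delta^{2\nu+2}$ vertices $j$, and each ball $N_\nu(j)$ is disjoint from $\Lambda$. Condition on the parameters in $N_\nu(j)$, and let $z$ be one of the at most $m\Delta^\nu$ points of $\sigma(N_\nu(j))$. If $\dist(z,\sigma(\Lambda))<3\delta_\nu$, then $\|G^\Lambda(z)\|>1/(3\delta_\nu)$. By Lemma~\ref{lem:moments} this has probability $\mathcal O(\Delta^{2\nu}\delta_\nu^s)$. In total, $(i,\nu)$ fails to be regular with probability $\mathcal O(\Delta^{5\nu}\delta_\nu^s)$. For small $\ep$ this is at most $p^{\nu+1}$, where $p=\delta^{s/2}$.

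Now suppose that $\ell_i\ge L$. Then there are a vertex $j$ with $d:=d(i,j)\ge L$ and a path from $i$ to $j$ with at most $d/2$ non-resonant edges. Cover the other edges of the path by finitely many resonant balls. By Vitali's covering lemma there is a pairwise disjoint subfamily $N_{3\nu_\alpha+2}(i_\alpha)$ such that each of the chosen balls lies in one of the enlarged balls $N_{9\nu_\alpha+6}(i_\alpha)$.

Form an auxiliary graph from the non-resonant edges of the path and one new vertex for each $\alpha$, joined to all points of the corresponding enlarged ball. A shortest path from $i$ to $j$ in this graph uses each edge and each new vertex at most once. Keep only the indices $\alpha$ that it uses, and put $h=\sum_\alpha(\nu_\alpha+1)$. We obtain a walk from $i$ to $j$ in the original graph which visits the centers $i_\alpha$ in order and has length at most $d/2+18h$. This length is at least $d$. Hence $h\ge d/36\ge L/36$, and the length is at most $36h$.

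For given $h$, the sequence $(i_\alpha,\nu_\alpha)_\alpha$ is determined by a walk of $36h$ steps from $i$ (with pauses allowed), a set of times, and a composition of $h$. So there are at most $\Delta^{36h}\,2^{36h+1}\,2^{h-1}\le(4\Delta)^{36h}$ such sequences. As the balls $N_{3\nu_\alpha+2}(i_\alpha)$ are disjoint, the events that the pairs $(i_\alpha,\nu_\alpha)$ are not regular are independent. They all occur with probability at most $p^h$. Therefore, for small $\ep$,
\[
\Prob(\ell_i\ge L)\le\sum_{h\ge\lceil L/36\rceil}\big((4\Delta)^{36}p\big)^h\le p^{L/72}=\eta^{4L}.\qedhere
\]
\end{proof}

\begin{thebibliography}{SLQWA23}

\bibitem[AM93]{AM} M.~Aizenman and S.~Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. \emph{Comm. Math. Phys.}, 157:245--278, 1993.

\bibitem[And58]{And} P.~W. Anderson. Absence of diffusion in certain random lattices. \emph{Phys. Rev.}, 109:1492--1505, 1958.

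\bibitem[BPD02]{BPD} B.~Bamieh, F.~Paganini, and M.~A. Dahleh. Distributed control of spatially invariant systems. \emph{IEEE Trans. Automat. Control}, 47:1091--1107, 2002.

\bibitem[CT73]{CT} J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34:251--270, 1973.

\bibitem[DK89]{DK} H.~von Dreifus and A.~Klein. A new proof of localization in the Anderson tight binding model. \emph{Comm. Math. Phys.}, 124:285--299, 1989.

\bibitem[ESS14]{ESS} A.~Elgart, M.~Shamis, and S.~Sodin. Localisation for non-monotone Schr\"odinger operators. \emph{J. Eur. Math. Soc.}, 16:909--924, 2014.

\bibitem[HN96]{HN} N.~Hatano and D.~R. Nelson. Localization transitions in non-Hermitian quantum mechanics. \emph{Phys. Rev. Lett.}, 77:570--573, 1996.

\bibitem[HP86]{HP} D.~Hinrichsen and A.~J. Pritchard. Stability radii of linear systems. \emph{Systems Control Lett.}, 7:1--10, 1986.

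\bibitem[Imb16]{Imb} J.~Z. Imbrie. Multi-scale Jacobi method for Anderson localization. \emph{Comm. Math. Phys.}, 341:491--521, 2016. arXiv:1406.2957.

\bibitem[KJ11]{KJ} P.~Koltai and O.~Junge. Optimal value functions for weakly coupled systems: a posteriori estimates. arXiv:1110.3616, 2011.

\bibitem[SB24]{SB} P.~Shukla and B.~Bamieh. Localization phenomena in large-scale networked systems: robustness and fragility of dynamics. arXiv:2412.00252, 2024.

\bibitem[SLQWA23]{SLQWA} S.~Shin, Y.~Lin, G.~Qu, A.~Wierman, and M.~Anitescu. Near-optimal distributed linear-quadratic regulator for networked systems. \emph{SIAM J. Control Optim.}, 61, 2023. arXiv:2204.05551.

\bibitem[Son98]{Son} E.~D. Sontag. \emph{Mathematical Control Theory}. Springer, second edition, 1998.

\bibitem[SSKG25]{SSKG} M.~Sperl, L.~Saluzzi, D.~Kalise, and L.~Gr\"une. Separable approximations of optimal value functions and their representation by neural networks. arXiv:2502.08559, 2025.

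\bibitem[ZLL22]{ZLL} R.~Zhang, W.~Li, and N.~Li. On the optimal control of network LQR with spatially-exponential decaying structure. arXiv:2209.14376, 2022.

\bibitem[ZM26]{ZM} C.~Zhou and J.~Matias. Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis. arXiv:2610.11699, 2026.

\end{thebibliography}

\end{document}
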